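# The Label Cost of Reweighting Strongly Convex Auxiliary Tasks without Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-weighted auxiliary tasks can stand in for labels on a main task. Grid search finds the weights from few labels, but takes time exponential in the number $K$ of tasks. We study how many labels it costs, in the worst case, to avoid that search. The main task has a linear model with bounded outputs, whitened inputs in dimension $d$, and any label likelihood that is continuous in total variation. The auxiliary losses are smooth and strongly convex with condition number $\kappa$, and some weighting of them is minimized by the true parameter. Let $V(\delta)$ be the least second moment of a statistic of the label that estimates the model output with bias at most $\delta$. We give a single-run algorithm that reaches constant accuracy from $\tilde O(K\kappa V(c/\sqrt\kappa))$ examples in every dimension. For large $K$ and $d$, every method with at most $e^{K/100}$ queries to the auxiliary losses needs $\Omega(K\kappa V(C/\sqrt\kappa))$ examples. For logistic classification with $\kappa$ above a constant, such methods need $d^{1-O(1/\log\kappa)}$ singly labeled examples, whereas grid search needs $\tilde O(K)$. The dependence on $d$ disappears when each input is labeled $\Theta(\log\kappa)$ times, and we locate this threshold up to an additive constant. Under the noisy XOR conjecture, arbitrarily large polynomial gaps persist for polynomial-time learners that know the auxiliary losses in full.

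## 1 Introduction

When labels for a task are scarce, a common remedy is to train on related auxiliary tasks. The benefit depends on how those tasks are weighted, and the weights must be chosen from the same scarce labels.

Grid search makes good use of the labels. It trains one model for each weight vector and selects among them, so about $K$ labels suffice for $K$ tasks, whatever the size of the model [19]. It also needs exponentially many training runs. Practical methods therefore adjust the weights within one run, usually by comparing auxiliary gradients with the main gradient [6, 10, 17, 23].

Shi, Hoffman, Saenko, Darrell and Xu [23] made the number of main-task labels the explicit objective. They read the weighted auxiliary likelihood as a surrogate prior and seek the weights that bring it closest to the true prior. Their algorithm, ARML, fits the main gradient by a combination of auxiliary gradients. In their classification experiments, one run does as well as grid search, and they ask how few labels are needed to find good weights. Their analysis compares the minimizers of several objectives. It does not bound the number of labels that an efficient algorithm needs.

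In this work, we bound that number from both sides. We consider a linear main-task model with bounded outputs and whitened inputs, and strongly convex auxiliary losses with condition number $\kappa$. At constant accuracy, the worst-case answer follows one rule: *reweighting $K$ tasks without exponential search takes $K$ times as many labels as estimating the average model output to within about $\kappa^{-1/2}$.* The bounds agree up to a logarithmic factor and a constant factor in $\kappa$ (Theorem 1).

The rule separates regression from classification. Averaging real-valued labels estimates the average output. Averaging binary labels estimates the average probability, which does not determine the average logit. Repeated labels of the same input supply the missing information. Table 1 shows the consequences.

| Main task | Grid search | At most $e^{K/100}$ queries |
|---|---|---|
| Gaussian regression | $\tilde O(K)$ | $\tilde\Theta(K\kappa)$ |
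| Logistic, one label per input | $\tilde O(K)$ | at least $d^{1-O(1/\log\kappa)}$ |
| Logistic, $C\log\kappa$ labels per input | $\tilde O(K)$ | $\tilde\Theta(K\kappa)$ |

*Table 1: Worst-case number of examples for a small constant error, when some weighting is exact. The noise level and logit range are fixed. Here $K$ and $\kappa$ exceed a constant, $\kappa$ and the norms of the auxiliary minimizers are polynomial in $K$, and $d$ is large. The hidden logarithms do not involve $d$.*

## 2 The Label Cost of Auxiliary Task Reweighting

**Main task.** A *label model* is a known family $(P_t)_{t\in[-1,1]}$ of label distributions that is continuous in $t$ in total variation. We write $E_t$ for expectation under $P_t$. The input $x\in\mathbb R^d$ is whitened, so that $E\,xx^\top=I$. Whitening uses no labels. The unknown parameter $\theta^*$ satisfies $|\langle\theta^*,x\rangle|\le1$ almost surely, and hence $\|\theta^*\|\le1$.

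A learner receives $n$ independent examples $(x,y)$ with $y\sim P_{\langle\theta^*,x\rangle}$. It may be randomized and may return any predictor $f$. Its *error* is $E_x(f(x)-\langle\theta^*,x\rangle)^2$, which equals $\|\theta-\theta^*\|^2$ for a linear predictor $\theta$.

**Auxiliary tasks.** In the whitened coordinates, the losses $L_1,\dots,L_K:\mathbb R^d\to\mathbb R$ are $1$-strongly convex, have $\kappa$-Lipschitz gradients, and have minimizers of norm at most $D$. For $\alpha$ in the probability simplex $\mathcal A$, put
$$L_\alpha=\sum_k\alpha_kL_k,\qquad \theta_\alpha=\arg\min L_\alpha,\qquad \Delta_\alpha(\theta)=L_\alpha(\theta)-L_\alpha(\theta_\alpha).$$
An instance is *realizable* if $\theta^*=\theta_\alpha$ for some $\alpha\in\mathcal A$.

A *query* at a point $\theta$ returns the values and all existing derivatives of the $K$ losses at $\theta$. Gradient matching, bilevel optimization and search over gradient-based training runs can all be expressed through queries. Our query lower bounds place no limit on other computation or on how the labels are used.

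Throughout, $c$ and $C$ are positive universal constants. Subscripts indicate other dependencies.

### 2.1 How Many Labels Suffice: Grid Search

With unlimited queries, the label model hardly matters. The following is a version of the covering argument of Mansour et al. [19].

**Proposition 1.** *Suppose the Hellinger distance between $P_t$ and $P_{t'}$ lies between $c_1|t-t'|$ and $c_2|t-t'|$, where $c_1>0$. For $0<\varepsilon\le1/2$, grid search has expected error at most $\varepsilon^2$ on every realizable instance from $O_{c_1,c_2}\big(K\varepsilon^{-2}\log(\kappa(2+D)/\varepsilon)\big)$ examples.*

The hypothesis holds for Gaussian regression and for logistic classification with bounded logits.

### 2.2 Our Approach

Replacing the search by one run raises three problems.

- **Nonconvexity (P1):** The error of $\theta_\alpha$ is not convex in $\alpha$.
- **Noise (P2):** When $n\ll d$, the empirical main gradient is mostly noise.
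- **Nonlinear Link (P3):** Outside least squares, even the exact main gradient need not point along $\theta-\theta^*$.

**Nonconvexity (P1).** For every $\theta$, convexity gives
$$\langle\nabla L_\alpha(\theta),\theta-\theta^*\rangle\ge\Delta_\alpha(\theta)-\Delta_\alpha(\theta^*).$$
In a realizable instance, one fixed combination of auxiliary gradients is therefore correlated with $\theta-\theta^*$ along any trajectory. Competing with that combination is an online linear regression problem with $K$ unknowns, which is convex. Its loss has the gradient-matching form of [23].

**Noise (P2).** The regression sees the main gradient only through $K$ inner products. With a second-order update for the weights, its regret is $\tilde O(K)$ times the noise level in a single direction.

**Nonlinear Link (P3).** The regression needs an estimate of $\theta-\theta^*$. If $E_t\psi=t$ for all $t$, then $\theta-\psi(y)x$ is an unbiased one. Such a $\psi$ may not exist, so we define
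$$V(\delta)=\inf\Big\{\sup_tE_t\psi^2\;:\;\sup_t|E_t\psi-t|\le\delta\Big\},\qquad\inf\emptyset=\infty. \tag{1}$$
Taking $t=1$ shows that $V(\delta)\ge(1-\delta)^2$ for $\delta\le1$. Averaging a near-optimal $\psi$ over $V(\delta)/\delta^2$ examples estimates the average output to within $O(\delta)$.

A bias of $\delta$ adds $O(\kappa\delta^2)$ to the final error, which suggests taking $\delta$ of order $\kappa^{-1/2}$. Our main result shows that this works, and that no method with few queries avoids the resulting cost.

**Theorem 1.** *The following hold for every label model.*

*(a) Let $0<\varepsilon\le1/2$, and suppose that $n_0=K\kappa\,\varepsilon^{-2}\,V\big(\varepsilon/(4\sqrt\kappa)\big)$ is finite. With a suitable $\psi$, $n=\lceil Cn_0\log(n_0(2+D))\rceil$ examples and $n$ queries, Algorithm 1 has expected error at most*
$$\varepsilon^2+20\min_{\alpha\in\mathcal A}\Delta_\alpha(\theta^*)$$
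*in every dimension.*

*(b) Let $K\ge C$, $\,1\le n<cK\kappa\,V(C/\sqrt\kappa)$ and $d\ge\max(K\kappa,16n^2)$. Every learner with $n$ examples and at most $e^{K/100}$ queries has expected error at least $1/20$ on some realizable instance in dimension $d$ with $D=\sqrt K$.*

Take $\varepsilon=1/5$. Then (a) at condition number $\kappa$ and (b) at condition number $(20C)^2\kappa$ involve the same value of $V$. This is the sense in which the bounds match, provided the $n$ in (a) is within the query budget of (b). Appendix A gives a fuller version of (a) and both proofs.

The hard instances in (b) encode a key of order $K$ bits in the average outputs on blocks of inputs. Each bit shifts one average by about $\kappa^{-1/2}$. The auxiliary losses reveal the rest of $\theta^*$, but only at points whose block averages spell the key. Grid search tries every key and tests the resulting models. A learner with few queries must read the key from the labels.

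### 2.3 Algorithm

> **Algorithm 1: Debiased gradient matching**
>
> **Input:** examples $(x_i,y_i)_{i\le n}$ and a statistic $\psi$.
>
> Set $\theta_1=0$, $A_0=I_K$ and $b_0=0$. For $i=1,\dots,n$:
> 1. Query $G_i=[\nabla L_1(\theta_i),\dots,\nabla L_K(\theta_i)]\in\mathbb R^{d\times K}$.
> 2. Set $A_i=A_{i-1}+G_i^\top G_i$ and $\beta_i=A_i^{-1}b_{i-1}$.
> 3. Let $\theta_{i+1}$ be the projection of $\theta_i-G_i\beta_i$ onto $\{\|\theta\|\le2\}$.
> 4. Set $g_i=\theta_i-\psi(y_i)x_i$ and $b_i=b_{i-1}+G_i^\top g_i$.
>
> **Output:** $\bar\theta=\frac1n\sum_{i=1}^n\theta_i$.

Step 2 is the Vovk–Azoury–Warmuth forecaster [3, 24]. The working weights $\beta_i$ absorb the step size and may be negative. Labels affect the model only through these weights. Each iteration takes one query and $O(dK^2+K^3)$ arithmetic operations. If fixed weights in $\mathcal A$ are wanted, a further convex minimization gives weights with the same guarantee up to a constant factor (Theorem 4).

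## 3 Consequences

We apply the theory to regression and classification, replace the query restriction by a time restriction, and return to the surrogate prior of [23]. The remaining proofs are in Appendix B.

### 3.1 Regression Pays a Factor of $\kappa$

Let $P_t=N(t,\varsigma^2)$. The choice $\psi(y)=y$ gives $V(\delta)\le1+\varsigma^2$. Conversely, let $\delta\le1/2$. Any feasible $\psi$ has $E_1\psi-E_{-1}\psi\ge1$, so Cauchy–Schwarz gives $1\le(e^{4/\varsigma^2}-1)E_{-1}\psi^2$. Together with $V(\delta)\ge1/4$, this shows that $V(\delta)\asymp1+\varsigma^2$.

For $\kappa\ge C$, both bounds in Theorem 1 are therefore $K\kappa(1+\varsigma^2)$ at constant accuracy, up to a logarithm. Grid search depends on $\kappa$ only logarithmically.

### 3.2 Classification Needs Repeated Labels

Fix $B>0$ and let $\sigma(u)=1/(1+e^{-u})$. Suppose each example carries $m$ independent labels with law $\mathrm{Bernoulli}(\sigma(B\langle\theta^*,x\rangle))$. Put $r=\tanh(B/4)$, and let $m_\kappa$ be the least positive integer $j$ with $r^j/j\le\kappa^{-1/2}$. As $\kappa\to\infty$,
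$$m_\kappa=(1+o(1))\,\frac{\log\kappa}{2\log\coth(B/4)}.$$

**Theorem 2.** *There is an integer $C_B$ such that the following hold for $\kappa\ge2$.*

*(a) Let $1\le m\le m_\kappa-C_B$, $K\ge C$ and $d\ge K\kappa$. Put $s=\lfloor(m_\kappa-C_B)/m\rfloor$. Every learner with at most $\frac14d^{s/(s+1)}$ examples and $e^{K/100}$ queries has expected error at least $1/20$ on some realizable instance with $D=\sqrt K$.*

*(b) If $m\ge m_\kappa+C_B$, Algorithm 1 has expected error at most $1/25$ on every realizable instance from $\kappa^{O_B(1)}K\log(K(2+D))$ examples.*

*(c) If $0<\varepsilon\le1/2$ and $m\ge C_B\log(\kappa/\varepsilon)$, Algorithm 1 has expected error at most $\varepsilon^2$ on every realizable instance from $O_B\big(K\kappa\varepsilon^{-2}\log(K\kappa(2+D)/\varepsilon)\big)$ examples.*

For $m=1$, part (a) gives the exponent $1-O_B(1/\log\kappa)$ in Table 1. It already applies at a constant condition number, with bounded logits and an exact weighting. In that regime, a budget of $\tilde O(K)$ labels succeeds if it is spent on repeated annotation, and can fail if every label goes to a fresh input.

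### 3.3 The Gap Survives Full Knowledge of the Losses

A query lower bound leaves open whether a learner could gain by reading a description of the losses. We address this under a standard conjecture on random constraint satisfaction [1, 2, 11], which is supported by lower bounds for statistical algorithms [12].

**Assumption 1 (noisy XOR).** Let $z$ be uniform in $\{\pm1\}^J$. A sample consists of a uniform tuple $T\in[J]^\ell$ and the sign $\prod_{j\in T}z_j$, flipped with probability $1/4$. For every even $\ell\ge4$, no polynomial-time algorithm distinguishes $J^{\ell/2-1}$ such samples from samples with uniformly random signs, with constant advantage for all large $J$.

**Theorem 3.** *Suppose Assumption 1 holds, and consider the logistic model with $m=1$. There is $\varepsilon_B>0$ with the following property. For every integer $p\ge1$, there are explicit auxiliary losses, one family for each even $K$, with $\kappa=O_B(p^2)$, $d=K^{O(p)}$ and $D=O_{B,p}(\sqrt K)$. For these losses, no polynomial-time learner with $K^p$ examples has expected error at most $\varepsilon_B^2$ on all realizable instances for all large $K$.*

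On the same losses, Algorithm 1 reaches this error from $O_{B,p}(K\log K)$ examples with $O_B(\log(p+1))$ labels each.

### 3.4 One Run Competes with the Best Surrogate Prior

Suppose $NL_k$ is the negative log-likelihood of auxiliary task $k$, where $N$ plays the role of its sample size. The surrogate prior of [23] is then $p_\alpha\propto e^{-NL_\alpha}$.

**Corollary 1.** *Let $\theta^*$ be drawn from any prior $p^*$ on parameters that satisfy the output bound. In the setting of Theorem 1(a), Algorithm 1 has expected error at most*
$$\varepsilon^2+\frac{40}{N}\Big(\inf_{\alpha\in\mathcal A}D_{\mathrm{KL}}(p^*\,\|\,p_\alpha)+d\Big).$$

Thus the divergence that Shi et al. set out to minimize controls the error of an efficient algorithm. The dimension is charged only to the auxiliary data.

## 4 Related Work

**Adaptive Task Reweighting.** Cosine similarity [10], gradient inner products [17] and gradient matching [23] have all been used to set auxiliary weights. Chen et al. [6] give generalization bounds for weighted training. Roy et al. [22] find stationary points of a preference function on a Pareto set, and Das et al. [8] study how often a bilevel method should update its weights. Algorithm 1 takes the form of its loss from [23] and its update from [3, 24]. Gao et al. [13] likewise turn online regret into a convergence rate, in order to learn preconditioners.

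**Transfer with Few Target Labels.** The closest guarantee is that of Mansour et al. [19]. They obtain a near-optimal penalty $\tilde O(\sqrt{K/n})$ by searching an exponentially large cover of the weights, and describe their gradient-based variant as a heuristic. Wegel et al. [25] give bounds through covers of the Pareto front. Liu et al. [18] derive optimal weights for a linear regression model. To our knowledge, earlier work does not determine the label cost of avoiding the search, or its dependence on the likelihood.

**Functional Estimation and Repeated Labels.** Lemma 1 below is a version of the duality between nearly unbiased estimators and two-point lower bounds [9, 15], in the form developed by Polyanskiy and Wu [21]. Moment-matching priors come from [5, 16], and hiding information in local perturbations is classical in oracle complexity [20]. Cheng et al. [7] study the statistical value of several labels per input. In our setting single labels are statistically sufficient, and the value of repetition is computational.

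## 5 Conclusion

For linear models and strongly convex auxiliary losses, the worst-case label cost of avoiding grid search is governed by the scalar estimation problem (1). Debiased gradient matching attains this cost, in the sense of Theorem 1. Regression pays a factor of the condition number. Logistic classification needs about $m_\kappa$ labels per input for a dimension-free guarantee.

The lower bounds concern constant accuracy and specially constructed losses, so they do not contradict the experiments of [23]. We have not determined the exact exponent of $d$ below the threshold, and the upper bound does not cover learned nonlinear representations.

## Broader Impact

This work is theoretical. It suggests that repeated annotation can be a good use of a small labeling budget. The guarantee assumes independent labels from a correct model, and does not cover biases shared among annotators.

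## Appendix A: Proofs for Section 2

### A.1 Full Version and Proof of Theorem 1(a)

**Theorem 4.** *Suppose $|E_t\psi-t|\le\delta\le1$ and $E_t\psi^2\le v$ for all $t$. Put*
$$\Lambda=K\log\big(1+n\kappa^2(2+D)^2\big),\qquad R=\delta^2+\frac{5+(8+2v)\Lambda}{n}.$$
*Let $\hat\alpha$ minimize the convex function $\alpha\mapsto\Delta_\alpha(\bar\theta)$ on $\mathcal A$. Then, for every $\alpha\in\mathcal A$,*
$$E\|\bar\theta-\theta^*\|^2\le20\Delta_\alpha(\theta^*)+8\kappa R,\qquad E\|\theta_{\hat\alpha}-\theta^*\|^2\le54\Delta_\alpha(\theta^*)+24\kappa R.$$

*Proof.* The function $\alpha\mapsto\Delta_\alpha(\bar\theta)$ is convex because it is a supremum of linear functions. We use the standard inequalities
$$\|\theta-\theta_\alpha\|^2\le2\Delta_\alpha(\theta),\qquad\|\nabla L_\alpha(\theta)\|^2\le2\kappa\Delta_\alpha(\theta). \tag{2}$$

**Bias.** Let $\theta^\circ=E[\psi(y)x]$. For a unit vector $u$, and with $t=\langle\theta^*,x\rangle$,
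$$|\langle u,\theta^\circ-\theta^*\rangle|=|E[(E_t\psi-t)\langle u,x\rangle]|\le\delta.$$
Hence $\|\theta^\circ-\theta^*\|\le\delta$ and $\|\theta^\circ\|\le2$. Smoothness and (2) give
$$\Delta_\alpha(\theta^\circ)\le\Delta_\alpha(\theta^*)+\delta\|\nabla L_\alpha(\theta^*)\|+\tfrac12\kappa\delta^2\le2\Delta_\alpha(\theta^*)+\kappa\delta^2. \tag{3}$$

Let $\mathcal F_i$ be generated by the first $i-1$ examples. It determines $\theta_i$, $G_i$, $A_i$ and $\beta_i$, and
$$E[g_i\mid\mathcal F_i]=\theta_i-\theta^\circ,\qquad E[g_ig_i^\top\mid\mathcal F_i]\preceq(8+2v)I. \tag{4}$$

**Regret.** Define
$$\ell_i(\beta)=\|G_i\beta\|^2-2\langle G_i\beta,g_i\rangle,\qquad\Phi_i=\min_\beta\Big(\|\beta\|^2+\sum_{j\le i}\ell_j(\beta)\Big).$$
The minimized function is $\beta^\top A_i\beta-2\beta^\top b_i$. Completing the square gives
$$\Phi_{i-1}+\ell_i(\beta_i)\le\beta_i^\top A_i\beta_i-2\beta_i^\top b_i=\Phi_i+g_i^\top G_iA_i^{-1}G_i^\top g_i.$$
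By (4), the conditional mean of the last term is at most $8+2v$ times
$$\operatorname{tr}\big(A_i^{-1}(A_i-A_{i-1})\big)\le\log\det A_i-\log\det A_{i-1}.$$
Each column of $G_i$ has norm at most $\kappa(2+D)$, so $\log\det A_n\le K\log(\operatorname{tr}A_n/K)\le\Lambda$. Summing over $i$, for every fixed $\beta$,
$$\sum_iE\ell_i(\beta_i)\le\|\beta\|^2+\sum_iE\ell_i(\beta)+(8+2v)\Lambda. \tag{5}$$

**Progress.** By (4) and the projection in step 3,
$$E[\ell_i(\beta_i)\mid\mathcal F_i]=\|\theta_i-G_i\beta_i-\theta^\circ\|^2-\|\theta_i-\theta^\circ\|^2\ge\|\theta_{i+1}-\theta^\circ\|^2-\|\theta_i-\theta^\circ\|^2.$$
The left side of (5) is therefore at least $-4$. For $\beta=\alpha/(2\kappa)$, convexity and (2) give
$$-E[\ell_i(\beta)\mid\mathcal F_i]=\frac{\langle\nabla L_\alpha(\theta_i),\theta_i-\theta^\circ\rangle}{\kappa}-\frac{\|\nabla L_\alpha(\theta_i)\|^2}{4\kappa^2}\ge\frac{\Delta_\alpha(\theta_i)-2\Delta_\alpha(\theta^\circ)}{2\kappa}.$$
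Substitute this into (5), and apply Jensen's inequality and (3). We obtain
$$E\Delta_\alpha(\bar\theta)\le4\Delta_\alpha(\theta^*)+2\kappa R.$$
Finally, (2) and $\Delta_{\hat\alpha}(\bar\theta)\le\Delta_\alpha(\bar\theta)$ imply
$$\|\bar\theta-\theta^*\|^2\le4\Delta_\alpha(\bar\theta)+4\Delta_\alpha(\theta^*),\qquad\|\theta_{\hat\alpha}-\theta^*\|^2\le12\Delta_\alpha(\bar\theta)+6\Delta_\alpha(\theta^*).$$
Both claims follow. ∎

For Theorem 1(a), take $\delta=\varepsilon/(4\sqrt\kappa)$ and $v=2V(\delta)\ge1$. Then $8\kappa\delta^2=\varepsilon^2/2$. Since $n_0\ge2\kappa$, the stated $n$ makes the rest of $8\kappa R$ at most $\varepsilon^2/2$ when $C$ is large enough.

### A.2 Hiding the Main Task Behind a Key

Call probability measures $\pi_+,\pi_-$ on $[-1,1]$ an *$(a,s,\gamma)$-pair* if:

- their means are $t_0+a$ and $t_0-a$ for some $t_0$, with $a>0$;
- the mixtures $Q_\pm=\int P_t^{\otimes s}\,d\pi_\pm(t)$ and their average $Q$ satisfy $\chi^2(Q_\pm\|Q)\le\gamma$.

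**Proposition 2.** *There is a universal $C_0$ with the following property. Suppose an $(a,s,\gamma)$-pair exists and*
$$K\ge C_0,\qquad\kappa\ge C_0/a^2,\qquad d\ge K\kappa,\qquad n\le\tfrac14d^{s/(s+1)},\qquad n\gamma\le K/100.$$
*Then every learner with $n$ examples and at most $e^{K/100}$ queries has expected error at least $1/20$ on some realizable instance with $D=\sqrt K$.*

*Proof.* Let $x$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. Identify $\theta$ with the function $\theta(x)=\langle\theta,x\rangle$, so that $\|\theta\|^2=E_x\theta(x)^2$.

**Keys.** Put $J=\lfloor K/2\rfloor$, so that $K/100\le J/32$. Choose disjoint blocks of inputs $I_1,\dots,I_J$, each of size $\lfloor d/(2J)\rfloor\ge d/(4J)$. The set $I_0$ of remaining inputs has size at least $d/2$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1_{I_1},\dots,\mathbf 1_{I_J}$, and set
$$\lambda=\kappa/3,\qquad M=\lambda\Pi+(I-\Pi),\qquad\langle u,u'\rangle_M=\langle u,Mu'\rangle.$$

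The Gilbert–Varshamov bound gives $Z\subset\{\pm1\}^J$ with $|Z|\ge e^{J/8}$ and pairwise Hamming distances at least $J/4$. Define
$$\bar c=t_0\sum_{k=1}^J\mathbf 1_{I_k},\qquad c_z=\bar c+a\sum_{k=1}^Jz_k\mathbf 1_{I_k},\qquad\rho=a\sqrt\lambda/5.$$
Distinct $z,z'\in Z$ satisfy $\|c_z-c_{z'}\|_M\ge a\sqrt\lambda/2$. The closed $M$-balls $U_z$ with center $c_z$ and radius $\rho$ are therefore disjoint. By choosing $C_0$ large, we make $\rho$ exceed any required constant.

**Targets.** For each $z\in Z$, independently draw a function $\tau_z$ with independent values. On $I_k$, $k\ge1$, the values have law $\pi_{z_k}$. On $I_0$ they are uniform signs.

Let $w_z=\tau_z-c_z$. Its values are centered, bounded by $2$, and of variance at most $1$. Hence $\|w_z\|^2\le4$ and $E\|\Pi w_z\|^2\le J/d$. Call $z$ *good* if $\|w_z\|_M\le3$. By Markov's inequality, $z$ fails to be good with probability at most $\lambda J/(5d)\le1/30$.

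**Losses.** Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For good $z$, put
$$\Psi_z(\theta)=-\langle w_z,\theta-c_z\rangle_M\;\varphi\big(\|\theta-c_z\|_M^2/\rho^2\big),$$
and put $\Psi_z=0$ otherwise. The tasks are
$$L_{k,\pm}(\theta)=\|\theta-(\bar c\pm Ja\mathbf 1_{I_k})\|_M^2+2\sum_{z\in Z}\Psi_z(\theta),\qquad k=1,\dots,J.$$
If $K$ is odd, repeat one of them.

Each $\Psi_z$ is supported in $U_z$. Its second derivative in any $M$-unit direction has absolute value at most
$$3\big(6\|\varphi'\|_\infty+4\|\varphi''\|_\infty\big)/\rho\le1/2.$$
Since the balls are disjoint, $I\preceq M\preceq\nabla^2L_{k,\pm}\preceq3M\preceq\kappa I$.

The point $\bar c\pm Ja\mathbf 1_{I_k}$ has squared $M$-distance at least $\lambda a^2(J-1)/(4J)>\rho^2$ from every $c_z$. It therefore minimizes $L_{k,\pm}$. Its norm is at most $1+\sqrt{J/2}\le\sqrt K$.

Now let $z$ be good, and give weight $1/J$ to each task $(k,z_k)$. Where $\|\theta-c_z\|_M<\rho/2$, the weighted loss equals $\|\theta-\tau_z\|_M^2$ plus a constant. This region contains $\tau_z$ once $\rho>6$. By convexity, $\tau_z$ is the global minimizer, so $\theta^*=\tau_z$ is realizable.

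**A decoy run.** Choose $z^*$ uniformly from $Z$ and set $\theta^*=\tau_{z^*}$. Build decoy losses by replacing $\tau_{z^*}$ with a fresh draw from the same law. The decoy losses are independent of the triple consisting of $z^*$, $\theta^*$ and the sample.

Run the learner on the decoy losses with the same sample and the same random seed. The true and decoy losses agree outside $U_{z^*}$. The two runs therefore coincide unless the decoy run queries $U_{z^*}$.

The probability that some input occurs more than $s$ times is at most $\binom n{s+1}d^{-s}\le1/32$. Condition on a sequence of inputs for which this does not happen. Given $z^*=z$, the labels of distinct inputs are independent. Those of an input in $I_k$, $k\ge1$, follow a marginal of $Q_{z_k}$.

Define a reference law by replacing each such marginal with the corresponding marginal of $Q$. The reference law does not depend on $z$. Marginalization does not increase $\chi^2$, so the likelihood ratio has second moment at most $(1+\gamma)^n\le e^{J/32}$ under the reference law.

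Let $q_z$ be the probability, under the reference law, that the decoy run queries $U_z$. The balls are disjoint, so $\sum_zq_z\le e^{J/32}$. By Cauchy–Schwarz and Jensen's inequality, the actual probability of querying $U_{z^*}$ is at most
$$\frac1{|Z|}\sum_z\sqrt{e^{J/32}q_z}\le\sqrt{e^{J/16}/|Z|}\le e^{-J/32}.$$

**Error.** At least $d/4$ inputs of $I_0$ are absent from the sample. The signs of $\theta^*$ on these inputs are uniform and independent of the decoy output. Given that output, each such input independently has squared error at least $1$ with probability at least $1/2$. By Hoeffding's inequality, the decoy error is at least $1/10$, except with probability $e^{-d/200}$.

So with probability at least
$$1-\tfrac1{30}-\tfrac1{32}-e^{-J/32}-e^{-d/200}\ge\tfrac12,$$
the instance is realizable and the true run has error at least $1/10$. Some fixed realizable instance therefore gives expected error at least $1/20$. ∎

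### A.3 Duality and Proof of Theorem 1(b)

The next lemma follows the approach of [21]. For a measure $\nu$ on $[-1,1]$, write $\nu P=\int P_t\,d\nu(t)$. Write $\|\psi\|_Q$ for the $L^2(Q)$ norm.

**Lemma 1.** *If $\delta,v>0$ and $V(2\delta)>2v$, then a $(\delta/3,\,1,\,\delta^2/v)$-pair exists.*

*Proof.* By uniform continuity, for any $\eta>0$ there is a finite $S\subset[-1,1]$ such that each $t$ has some $t'\in S$ with $|t-t'|\le\eta$ and $\|P_t-P_{t'}\|_1\le\eta$.

Suppose some $\psi$ had bias at most $\delta$ and second moment at most $v$ on $S$. Clip it at $\pm H$, where $H=v/\delta$. Since $(|\psi|-H)_+\le\psi^2/(4H)$, its means on $S$ move by at most $\delta/4$. On all of $[-1,1]$, the clipped statistic then has bias at most $5\delta/4+(H+1)\eta$ and second moment at most $v+H^2\eta$. For small $\eta$, this contradicts $V(2\delta)>2v$. Fix such an $\eta$.

It follows that, for every bounded $\psi$, one of the finitely many convex functions
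$$\pm(t-E_t\psi)/\delta,\qquad E_t\psi^2/v\qquad(t\in S)$$
exceeds $1$. By separation in $\mathbb R^{3|S|}$, a fixed convex combination of them is at least $1$ for all bounded $\psi$. Thus there are a signed measure $\nu$ with $|\nu|(S)\le1$ and a probability measure $\pi$, both on $S$, such that
$$\int\psi\,d(\nu P)\le g-\delta+\frac\delta v\|\psi\|_{\pi P}^2,\qquad\text{where }g=\int t\,d\nu.$$
Taking $\psi=0$ gives $g\ge\delta$. Replacing $\psi$ by its real multiples and optimizing gives
$$\Big|\int\psi\,d(\nu P)\Big|\le2\sqrt{(g-\delta)\delta/v}\,\|\psi\|_{\pi P}\le\frac g{\sqrt v}\|\psi\|_{\pi P}.$$
Multiply $\nu$ by $\delta/g\le1$. Now $\int t\,d\nu=\delta$ and $|\int\psi\,d(\nu P)|\le\delta\|\psi\|_{\pi P}/\sqrt v$. In particular, $|\nu(S)|\le\delta/\sqrt v$.

Let $\mu_0$ be the point mass at $0$, and define
$$\pi_\pm=\frac13\Big(\pi+\frac{|\nu|}{|\nu|(S)}+\mu_0\Big)\pm\frac13\big(\nu-\nu(S)\mu_0\big).$$
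These are probability measures whose means differ by $2\delta/3$. Their average mixture $Q$ satisfies $3Q\ge\pi P+P_0$. For bounded $\psi$, it follows that
$$\Big|\int\psi\,d(Q_\pm-Q)\Big|\le\frac{\delta}{3\sqrt v}\big(\|\psi\|_{\pi P}+\|\psi\|_{P_0}\big)\le\frac\delta{\sqrt v}\|\psi\|_Q.$$
The bounded choice $\psi=dQ_\pm/dQ-1$ yields $\chi^2(Q_\pm\|Q)\le\delta^2/v$. ∎

To prove Theorem 1(b), set
$$a=\sqrt{C_0/\kappa},\qquad\delta=3a,\qquad v=\frac{900\,C_0\,n}{K\kappa}.$$
If $n<K\kappa V(6a)/(1800C_0)$, then $V(2\delta)>2v$. Lemma 1 gives an $(a,1,\gamma)$-pair with $n\gamma=K/100$. Proposition 2 applies because $d\ge\max(K\kappa,16n^2)$. Since $V$ is nonincreasing, we may take $C=\max(C_0,6\sqrt{C_0})$ or any larger constant. ∎

### A.4 Proof of Proposition 1

We use the following selection theorem [4, 14]. Given $W$ candidate distributions and $n$ independent observations, one can select a candidate whose expected squared Hellinger distance to the truth is at most $C(h_{\min}^2+\log(2W)/n)$. Here $h_{\min}$ is the distance of the best candidate.

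Let $\theta^*=\theta_{\alpha^*}$. Strong convexity gives
$$\|\theta_\alpha-\theta^*\|\le\|\nabla L_\alpha(\theta^*)\|\le\kappa(1+D)\|\alpha-\alpha^*\|_1.$$
Take an $\eta$-net of $\mathcal A$ in $\ell_1$ with at most $(3/\eta)^K$ points. Clip each corresponding predictor to $[-1,1]$, which does not increase its error. Each clipped predictor defines a joint law for $(x,y)$. The squared Hellinger distance of this law to the truth is between $c_1^2$ and $c_2^2$ times the predictor's error. Apply the selection theorem with $\eta$ a small multiple of $\varepsilon/(\kappa(1+D))$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 2

Write $p=\sigma(Bt)$ and $u=(2p-1)/\tanh(B/2)=\cos\omega$, with $\omega\in[0,\pi]$. Since $\tanh(B/2)=2r/(1+r^2)$,
$$t=\frac1B\log\frac{|1+re^{\mathrm i\omega}|^2}{|1-re^{\mathrm i\omega}|^2}=\frac4B\sum_{j\text{ odd}}\frac{r^j}{j}\cos j\omega. \tag{6}$$
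Here $\cos j\omega=T_j(u)$ is the Chebyshev polynomial, which has degree $j$ in $p$. Put $e_j=r^j/j$, and note that $e_{j+1}\le re_j$.

**Part (a).** Let $m'=m_\kappa-C_B$, and let $j$ be the least odd integer above $m'$. Let $\pi_\pm$ be the law of $t$ when $\omega$ has density $(1\pm\cos j\omega)/\pi$.

The probability of any sequence of $sm\le m'$ binary labels is a polynomial in $u$ of degree less than $j$. It is therefore orthogonal to $\cos j\omega$, so $Q_+=Q_-$. By (6), the means of $\pi_\pm$ are $\pm a$, where
$$a=\frac{2e_j}{B}\ge\frac{2r^2}{3B}e_{m'}\ge\frac{2r^2}{3B}\,r^{1-C_B}\kappa^{-1/2}.$$
The last step uses $e_{m_\kappa-1}>\kappa^{-1/2}$. For large $C_B$, we get $\kappa\ge C_0/a^2$. Apply Proposition 2 to this $(a,s,0)$-pair for the $m$-label model.

**Parts (b) and (c).** Let $q_j(p)$ be the sum in (6) truncated at degree $j$. Its uniform error is $O_B(e_j)$. For $j\le m$, define
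$$\psi=\sum_{l=0}^j\frac{q_j^{(l)}(p)}{l!}\binom ml^{-1}\sum_{S\subset[m],\,|S|=l}\ \prod_{i\in S}(y_i-p).$$
By Taylor's formula, its mean under independent $\mathrm{Bernoulli}(p')$ labels is $q_j(p')$, for every $p'$. A symmetric function of the labels is determined by these means, because the Bernstein polynomials are linearly independent. So $\psi$ does not depend on $p$, and it is a statistic with bias $O_B(e_j)$.

Expand $\psi$ at the true $p$. The products are orthogonal, which gives
$$E_t\psi^2=\sum_{l=0}^j\Big(\frac{q_j^{(l)}(p)}{l!}\Big)^2\frac{(p(1-p))^l}{\binom ml}.$$
On the complex ellipse $\{(\xi+\xi^{-1})/2:1\le|\xi|\le r^{-1/2}\}$, we have $|T_l|\le r^{-l/2}$. All truncations of (6) are thus uniformly bounded on a fixed complex neighborhood of the range of $p$. Cauchy's estimate gives $|q_j^{(l)}(p)|/l!\le H^{l+1}$ for some $H=H(B)\ge1$. Since $\binom ml\ge(m/j)^l$ for $l\le j$,
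$$E_t\psi^2\le H^2\sum_{l=0}^j(H^2j/m)^l. \tag{7}$$

For (b), take $j=m_\kappa+C_B$. The bias is at most $1/(20\sqrt\kappa)$ when $C_B$ is large, and (7) is at most $\kappa^{O_B(1)}$. Apply Theorem 1(a) with $\varepsilon=1/5$.

For (c), some $j=O_B(\log(\kappa/\varepsilon))$ gives bias at most $\varepsilon/(4\sqrt\kappa)$. For large $C_B$ we have $m\ge2H^2j$, so (7) is at most $2H^2$. Apply Theorem 1(a) again. ∎

### B.2 Proof of Theorem 3

Set $J=K/2$ and $\ell=2p+6$. Inputs are uniform triples $x=(k,S,s)\in[J]\times[J]^{\ell-1}\times\{\pm1\}$, encoded as in A.2. Thus $d=2J^\ell$.

**Targets.** Let $h=\sigma^{-1}/B$ and $p_0=\sigma(B/2)$. Choose $b>0$ with $p_0\pm2b\in[1/2,\sigma(B)]$. For $z\in\{\pm1\}^J$, write $z_S=\prod_{j\in S}z_j$, counted with multiplicity, and define
$$\tau_z(k,S,s)=h\Big(p_0+b\,s\,z_S\,\frac{1+z_k}2\Big)\in[0,1].$$
The average of $\tau_z$ over $(S,s)$ is $h(p_0)$ if $z_k=-1$, and $\frac12(h(p_0+b)+h(p_0-b))$ if $z_k=1$. Since $h$ is strictly convex on $[1/2,1)$, this average has the form $t_0+az_k$ with $a=a(B)>0$. The affine functions
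$$\hat z_k(\theta)=\big(E_{S,s}\,\theta(k,S,s)-t_0\big)/a$$
therefore satisfy $\hat z(\tau_z)=z$.

**Losses.** Fix piecewise polynomial $C^2$ functions $\zeta$ and $\phi$ with these properties:

- $|\zeta|\le1$, and $\zeta(t)=\operatorname{sign}t$ for $|t|\ge1/2$;
- $\phi$ is bounded, $|\phi'|\le1$, $|\phi''|\le1/4$, and $\phi(t)=t$ on $[-2,2]$.

For $z\in\mathbb R^J$, let $F_x(z)$ be the formula for $\tau_z(x)$ with each $z_j$ replaced by $\zeta(z_j)$. Then $|F_x|\le1$, and $F_x$ is constant near each point of $\{\pm1\}^J$. As a function of its $\ell$ arguments, $F_x$ has first and second partial derivatives of size $O_B(1)$. Define
$$H(\theta)=\tfrac12\|\theta\|^2-E_x\big[\phi(\theta(x))F_x(\hat z(\theta))\big]+\frac\lambda{2J}\sum_k\hat z_k(\theta)^2,\qquad L_{k,\pm}=2\big(H\mp\lambda\hat z_k\big).$$
These losses do not depend on the target, and can be evaluated in time polynomial in $J$.

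Consider a direction $u$. Let $\dot z$ be the derivative of $\hat z$ along $u$, and put $w^2=J^{-1}\sum_k\dot z_k^2\le\|u\|^2/a^2$. Each of the $\ell$ indices of $x$ is uniform on $[J]$. The sum of $|\dot z_j|$ over those indices therefore has second moment at most $\ell^2w^2$. Hence the second derivative of the middle term of $H$ along $u$ has absolute value at most
$$\tfrac14\|u\|^2+O_B(\ell)\,\|u\|\,w+O_B(\ell^2)\,w^2\le\tfrac12\|u\|^2+\lambda w^2,$$
for a suitable $\lambda=O_B(\ell^2)$. The other two terms of $H$ contribute $\|u\|^2+\lambda w^2$.

Each $L_{k,\pm}$ is therefore $1$-strongly convex and $\kappa$-smooth, with $\kappa=3+4\lambda/a^2=O_B(p^2)$. Its minimizer has norm at most $\|\nabla L_{k,\pm}(0)\|=O_{B,p}(\sqrt J)$.

Give weight $1/J$ to each task $(k,z_k)$. Up to a constant, half the weighted loss is
$$\tfrac12\|\theta\|^2-E_x\big[\phi(\theta(x))F_x(\hat z(\theta))\big]+\frac\lambda{2J}\sum_k(\hat z_k(\theta)-z_k)^2.$$
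At $\theta=\tau_z$, we have $\hat z=z$, $\nabla F_x(z)=0$, $\phi'(\theta(x))=1$ and $\theta(x)=F_x(z)$. The gradient vanishes, so every $\tau_z$ is realizable.

**Reduction.** Put $\varepsilon_B=b/(2B)$. Suppose a polynomial-time learner has expected error at most $\varepsilon_B^2$ from $n=K^p$ examples. We are given $J^{p+2}$ XOR samples, and reserve one of them for testing. Since $\ell$ is even, $z$ and $-z$ generate the same law. We may thus assume that $z_1=1$ and that the other coordinates are uniform.

To produce one example, flip a fair coin.

- On heads, take the next sample $((S,k),Y)$.
- On tails, take the next sample of the form $((S,1),Y)$, discarding those before it, and draw $k$ uniformly.

Draw a uniform sign $s$. Output the input $(k,S,s)$, with label $1$ with probability $p_0+2bsY$.

The input is uniform and independent of the coin. For planted samples, $E[Y\mid k,S,s]=z_S(1+z_k)/4$, so the example has exactly the law defined by $\tau_z$. The expected number of samples used is at most $nJ=o(J^{p+2})$. They run out with probability $o(1)$, in which case we answer at random.

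Run the learner to obtain $f$. On the reserved sample $((S,k),Y)$, accept with probability
$$\tfrac12+\tfrac12Y\big(\sigma(Bf(k,S,1))-p_0\big).$$
For random signs, the acceptance probability is $1/2$. For planted samples, it is
$$\tfrac12+\tfrac14E\big[z_Sz_k\big(\sigma(Bf(k,S,1))-p_0\big)\big]+o(1).$$
If $f$ were $\tau_z$, this expectation would be $b\,E(1+z_k)/2\ge b/2$. Since $\sigma$ is $\frac14$-Lipschitz and half the inputs have $s=1$, using the actual $f$ changes it by at most $\sqrt2B\varepsilon_B/4<b/4$. The advantage is at least $b/16-o(1)$, which contradicts Assumption 1. ∎

### B.3 Proof of Corollary 1

Convexity gives $\Delta_\alpha(\theta_\alpha+2u)\ge2\Delta_\alpha(\theta_\alpha+u)$. A change of variables then yields
$$\int e^{-N\Delta_\alpha/2}\le2^d\int e^{-N\Delta_\alpha},$$
which says that $E_{p_\alpha}e^{N\Delta_\alpha/2}\le2^d$. By the Donsker–Varadhan inequality,
$$\tfrac N2\,E_{p^*}\Delta_\alpha\le D_{\mathrm{KL}}(p^*\,\|\,p_\alpha)+d\log2.$$
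Average the bound of Theorem 1(a) over $\theta^*\sim p^*$, substitute this inequality, and take the infimum over $\alpha$. ∎
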